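# (Regenerated) Banded Matrix Factorization: A tight time–space tradeoff for linear noise samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The banded matrix factorization mechanism (BandMF) for private training stores $b-1$ model-sized noise vectors when its strategy matrix has $b$ bands. Gaussian vectors can be regenerated instead of stored, but for BandMF the known way to do this replays all earlier steps. We determine the optimal tradeoff for *linear samplers*, which build the noise by a fixed sequence of linear operations on whole vectors. With $n$ steps and $S\le b-1$ stored vectors, exact sampling requires generating on average

$$\Theta\Big(1+\frac{b-1-S}{S+1}\log\frac{2n}{b}\Big)$$

Gaussian vectors per step, in the worst case over strategies whose outermost band has no zeros. For $S\ge(b-1)/2$, this is the cost of every such strategy. Our construction runs any BandMF mechanism with no noise buffer, $O(b\log(2n/b))$ generated vectors per step, and an unchanged output distribution. We also construct workloads, different from prefix sums, on which any linear sampler whose unamplified error is within a constant factor of BandMF's has time–space product $\Omega(b/\log b)$, whatever noise covariance it uses.

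## 1 Introduction

We study the cost of generating noise for matrix factorization (MF) mechanisms in differentially private training. At step $t\in[n]$, such a mechanism adds row $t$ of $C^{-1}z$ to the sum of clipped gradients. Here $C$ is a lower-triangular *strategy* and $z\in\mathbb R^{n\times d}$ has independent Gaussian entries. Choquette-Choo et al. [1] showed that strategies with $b$ bands support both privacy amplification and the participation limits that federated devices can enforce. Their paper ends by identifying its main drawback: a $b$-fold overhead in time and memory relative to DP-SGD.

Write $S$ for the number of stored vectors in $\mathbb R^d$, and $T$ for the average number of Gaussian vectors generated per step. The **buffered implementation** of [1] solves $Cw=z$ by forward substitution, with $S=b-1$ and $T=1$. The **replay implementation**, used in the code accompanying [2], regenerates all earlier rows of $z$ at every step, with $S=0$ and $T\approx n/2$. Because $C^{-1}$ is dense, recent work regards regeneration as impractical for BandMF and designs other mechanisms for it [3, 4].

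Privacy and utility, however, depend only on the distribution of the noise. An implementation may output $Mg$, with $g$ standard Gaussian, for any $M$ satisfying $MM^\top=(C^\top C)^{-1}$. We determine how much this freedom is worth.

Call a $b$-banded strategy *proper* if its outermost band has no zeros. Every Toeplitz strategy is proper when $b$ is its actual number of bands. Linear samplers are defined in Sec. 2 and include both implementations above.

**Theorem 1.** *Let $2\le b\le n$ and $0\le S\le b-1$. In the worst case over proper $b$-banded strategies, the least $T$ of an exact linear sampler with $S$ buffers is*

$$\Theta\Big(1+\frac{b-1-S}{S+1}\log\frac{2n}{b}\Big),$$

*with absolute implied constants. If $S\ge(b-1)/2$, this estimate holds for every proper $b$-banded strategy.*

**Contributions for implementations.** Theorem 2 removes the buffer from any banded mechanism while preserving its privacy and utility exactly. As an example, take the centralized StackOverflow experiments of [1], where $n=2052$. With $b=9$, it uses no buffer and at most 72 generated vectors per step, against an average of about 1026 for replay. With $b=64$, it uses 15 buffers in place of 63 and averages fewer than 25 generated vectors per step.

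**Contributions for lower bounds.** All of the following concern linear samplers.

- For every proper strategy, exact sampling with even one buffer fewer than $b-1$ forces $T$ to grow logarithmically in $n$ when $b$ is fixed (Theorem 3).
- Exact sampling of almost every banded strategy needs $(S+1)T=\Omega(b)$ (Theorem 4).
- When $S/b$ is small and $n/b$ is large, some nonnegative strategies need $(S+1)T=\Omega(b\log(n/b))$, even if the covariance may be inflated by a constant factor (Theorem 5).
- On some workloads, switching to another mechanism cannot reduce $(S+1)T$ below order $b/\log b$ while keeping comparable unamplified error (Theorem 6).

**Related work.** McKenna [5] shards the BandMF buffer across machines. Buffered linear Toeplitz mechanisms [6] and banded-inverse mechanisms [3, 4, 7] save memory by changing the strategy. The memory lower bounds of [6] concern generators that see each Gaussian vector once.

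Our basic construction applies Lévy's midpoint construction of Brownian motion to blocks of steps, which amounts to nested dissection [8]. Li et al. [9] used the midpoint construction with a seeded generator to avoid storing Brownian paths.

Our lower bounds use the interval argument of classical time–space tradeoffs [10]. Those tradeoffs concern a prescribed function, whereas we must handle every square root of a covariance, with any number of columns. The closest sampling lower bound we know is Viola's, for prefix sums of random bits without a buffer [11]. We also draw on the low-rank structure of inverses of banded matrices [12], summation over scales as in depth-two circuit bounds [13], the subspace designs of Guruswami and Kopparty [14], and parameter counting as in [15].

## 2 Banded Strategies, Samplers, and Their Costs

A strategy is an invertible lower-triangular $C\in\mathbb R^{n\times n}$. It is $b$-banded if $C_{ts}=0$ whenever $t-s\ge b$. Throughout, $2\le b\le n$ and

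$$p=b-1,\qquad \Sigma=(C^\top C)^{-1}.$$

Thus $C$ is proper if $C_{t,t-p}\ne0$ for all $t>p$. We omit the noise multiplier, which only rescales the output.

**Definition 1.** *A linear sampler has access to independent vectors $g_1,g_2,\ldots\sim\mathcal N(0,I_d)$, called seeds, and to $S$ buffers in $\mathbb R^d$, initially zero. At step $t$ it reads finitely many seeds. Its output $w_t$ and its new buffers are linear combinations of those seeds and the old buffers. The schedule of reads and the scalar coefficients are fixed in advance. Its time $T$ is the total number of reads divided by $n$.*

A read models one call to a counter-based Gaussian generator, and a seed may be read at many steps. A step needs no further model-sized storage: the buffers can be transformed coordinate by coordinate, and each seed can be added in as it is generated. Coefficient tables, whose size does not depend on $d$, are free.

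All $d$ coordinates are treated alike, so we take $d=1$ and write the output as $w=Mg$. The sampler is **exact** for $C$ if $MM^\top=\Sigma$. It is **$\kappa$-approximate** if $\Sigma\preceq MM^\top\preceq\kappa\Sigma$. Nonsingularity of $MM^\top$ implies $T\ge1$.

**Privacy.** The noise is independent of the data and of batch selection. All exact samplers therefore give the training run the same law, even with adaptively chosen gradients. In particular, the sensitivity and amplification theorems of [1] carry over unchanged.

**Two basic facts.** During an interval of steps, a seed that is not read can affect the outputs only through the initial buffers. This gives the first fact.

**Proposition 2.1.** *Let $I$ be an interval of steps and $R$ the set of seeds read during $I$. The submatrix of $M$ with rows in $I$ and columns outside $R$ has rank at most $S$.*

For the second, cut $w\sim\mathcal N(0,\Sigma)$ into consecutive blocks $Y_1,Y_2,\ldots\in\mathbb R^p$.

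**Proposition 2.2.** *For a $b$-banded strategy, $(Y_j)$ is a Markov chain. If the strategy is proper, there are invertible matrices $\Phi_j$ such that $W_j=\Phi_j^{-1}Y_j$, with $W_0=0$, has independent increments with nonsingular covariances.*

*Proof.* In block form, $Cw=z$ reads $C_{jj}Y_j+C_{j,j-1}Y_{j-1}=z_j$. This proves the first claim. The matrix $C_{j,j-1}$ is upper triangular, and its diagonal lies on the outermost band. So it is invertible when $C$ is proper. Put $\Phi_1=I$ and $\Phi_j=-C_{jj}^{-1}C_{j,j-1}\Phi_{j-1}$. Then $W_j-W_{j-1}=\Phi_j^{-1}C_{jj}^{-1}z_j$. ∎

## 3 Regenerating Banded Noise

**Theorem 2.** *Let $C$ be $b$-banded, and put $N=\lceil n/p\rceil$ and $\ell=\lfloor\log_2N\rfloor+1$. There are exact linear samplers with the following costs.*

1. *With $S=0$, at most $p\ell$ reads in every step.*
2. *With any $S\le p$, at most $Np\ell\lceil p/(S+1)\rceil$ reads in total. Hence $T\le2\ell\lceil p/(S+1)\rceil$.*
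3. *If $C$ is proper and $p/2\le S\le p$, time $T\le2+6\ell(p-S)/p$.*

*Each uses $O(b\ell d)$ arithmetic operations per step on average.*

For the first two parts, we sample a middle block of the Markov chain and recurse on the two sides, which are conditionally independent. Each block then depends on $p$ seeds per level of the recursion. Buffers let one pass over these seeds serve $S+1$ steps. For the third part, we regenerate only a $(p-S)$-dimensional projection of the walk $W_j$. It serves as a parity check from which the coordinates that do not fit in memory are recovered. The proof is in App. A.

## 4 A Lower Bound for Every Proper Strategy

**Theorem 3.** *Let $C$ be proper and $b$-banded, let $S<p$, and put $N=\lfloor n/p\rfloor$. Every exact linear sampler with $S$ buffers makes at least $\frac12(p-S)N\ln N$ reads. Hence*

$$T\ge\frac{p-S}{4p}\ln\lfloor n/p\rfloor .$$

For example, every square root of the covariance $\min(s,t)$ of an $n$-step random walk has at least $\frac12n\ln n$ nonzero entries. Lévy's construction is therefore optimal up to a constant.

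The key idea is that each block has $p-S$ directions that must be built entirely from seeds read during that block. The random-walk structure forces any collection of blocks to share about $(p-S)/2$ seeds per block, however far apart the blocks are. Applying this to random collections of every density gives the logarithm. The proof is in App. B.

## 5 Lower Bounds for Small Buffers

When $S$ is much smaller than $b$, Theorem 2 reads the same seeds about $b/(S+1)$ times per block. A parameter count shows that this factor is almost always needed.

**Theorem 4.** *Let $S\le p$. For Lebesgue-almost every positive definite $b$-banded matrix $C^\top C$ with unit diagonal, every exact linear sampler with $S$ buffers has $T\ge p/(4S+2)-2$.*

Theorem 1 requires this factor to multiply the logarithm. The next result shows that it does, even for approximate samplers.

**Theorem 5.** *There are an absolute constant $c>0$, constants $K_b\ge1$ depending only on $b$, and nonnegative proper $b$-banded strategies $C_\tau$ for $0<\tau\le1$ with the following property. If $\kappa\ge1$ and $S+1\le cb/\kappa$, every $\kappa$-approximate linear sampler for $C_\tau$ with $S$ buffers satisfies*

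$$T\ge\frac{c\,b}{\kappa(S+1)}\,\ln\frac{c\,n}{\kappa^2\,b\,(1+K_b\tau^2)}.$$

*The strategy $C_1$ is Toeplitz.*

Taking $\tau=K_b^{-1/2}$ gives the uniform bound needed for Theorem 1. Taking $\tau=1$ gives the same order for an explicit Toeplitz strategy once $n$ is large enough in terms of $b$ and $\kappa$.

The strategies are chosen so that, over stretches of $10p$ steps, the noise is close to a codeword of a folded Reed–Solomon code. Such a codeword cannot be assembled in a small buffer from seeds that are seldom read. A robust version of the sharing argument then applies to the frequently read seeds alone. Theorem 5 is proved in App. C, and Theorem 4 in App. D.

**Remark on column normalization.** Normalizing the columns of $C$, as [1] does, rescales each $w_t$ and leaves $S$, $T$ and $\kappa$ unchanged. The normalized $X=C^\top C$ solves the BandMF program [1, Problem 2] for any workload with $A^\top A=X^2$. Indeed, the convex objective then has gradient $-I$ at $X$, which is orthogonal to every feasible direction.

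## 6 A Lower Bound for Other Mechanisms

We now allow the sampler any nonsingular covariance $\Sigma'$. Following [1], its unamplified squared error on a workload $A$ is

$$\mathcal L(\Sigma')=\operatorname{sens}^2(\Sigma')\operatorname{tr}(A\Sigma'A^\top),\qquad \operatorname{sens}^2(\Sigma')=\sup_u\operatorname{tr}(u^\top\Sigma'^{-1}u).$$

The supremum is over $u\in\mathbb R^{n\times d}$ whose rows have norm at most 1 and whose nonzero rows are at least $b$ steps apart. DP-SGD has error $\mathcal L(I)$.

**Theorem 6.** *There is an absolute constant $c>0$ such that, whenever $b$ divides $n$ and $r\in[b]$, some lower-triangular workload $A\neq0$ has both of these properties.*

1. *Some $b$-banded strategy with unit column norms has error at most $(2r/b)\mathcal L(I)$.*
2. *Every linear sampler with nonsingular covariance and $(S+1)T\le cr/\ln b$ has error at least $\mathcal L(I)/40$.*

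Given $R\ge1$, take $b\ge81R$ and $r=\lfloor b/(81R)\rfloor$. On the resulting workload, coming within a factor $R$ of BandMF requires $(S+1)T=\Omega(b/(R\log b))$. The proof is in App. D.

## 7 Discussion and Limitations

For linear samplers, the memory overhead of BandMF can be removed completely at a logarithmic cost in arithmetic. In the worst case, the number of regenerated vectors in our construction is optimal up to a constant at every buffer size.

The lower bounds do not cover nonlinear samplers, and Theorems 4–6 assume that model coordinates are treated alike. The hard instances of Theorems 5 and 6 are constructed for the purpose. For prefix sums, other near-optimal mechanisms use little memory [6]. For a given proper prefix-sum strategy with $S\ll b$, we locate the cost of exact sampling only between $\Omega(\log(2n/b))$ and $O(\frac b{S+1}\log(2n/b))$.

Our upper bounds count operations in exact arithmetic. We report no timings, and the recovery step in Theorem 2(3) may be ill-conditioned. An implementation also needs a secure generator whose key remains secret.

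## A Algorithms and Analysis for Sec. 3

**Lemma A.1 (midpoint construction).** *A centered Gaussian Markov chain $Y_1,\ldots,Y_N\in\mathbb R^q$ can be realized so that each $Y_j$ is a linear function of at most $q(\lfloor\log_2N\rfloor+1)$ seeds.*

*Proof.* Let $a(j)$ be the largest power of two dividing $j$. Define the $Y_j$ in decreasing order of $a(j)$. When $j$ is reached, the nearest indices already defined are those of $j\pm a(j)$ that lie in $[N]$. By the Markov property and Gaussian conditioning, we may set

$$Y_j=B_j^-Y_{j-a(j)}+B_j^+Y_{j+a(j)}+B_j^0g^{(j)},$$

where $g^{(j)}$ consists of $q$ new seeds and out-of-range terms are omitted.

We claim by induction that $Y_j$ involves $g^{(i)}$ only if $a(i)\ge a(j)$ and $|i-j|<a(i)$. Suppose this holds for $i$ and a neighbor $j'=j\pm a(j)$. Then $i$, $j'$ and $a(i)$ are multiples of $2a(j)$. Hence $|i-j'|\le a(i)-2a(j)$, and so $|i-j|<a(i)$, as claimed. For each power of two $a\le N$, at most one odd multiple of $a$ is at distance less than $a$ from $j$. ∎

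*Proof of Theorem 2.* Extend $C$ to a $b$-banded strategy of size $Np$, keeping it proper if it was. This leaves the law of the first $n$ outputs unchanged, and $Np<2n$.

By Proposition 2.2 and Lemma A.1, each block depends on at most $p\ell$ seeds. Reading them at every step proves (1). For (2), split each block into runs of at most $S+1$ steps. At the start of a run, read the block's seeds once, emit the first output and buffer the others.

For (3), put $q=p-S\le S$. If $q=0$, use forward substitution. Otherwise choose $U\in\mathbb R^{q\times p}$ such that, for every $j$, the first $q$ columns of $U\Phi_j^{-1}$ are independent, and so are its last $q$ columns. Each requirement says that a nonzero polynomial in $U$ does not vanish, so such a $U$ exists. Set

$$\xi_j=UW_j=U\Phi_j^{-1}Y_j.$$

Then $Y_j$ is determined linearly by $\xi_j$ together with either its first $S$ or its last $S$ coordinates.

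The process $(\xi_j)$ has independent increments. Realize it by Lemma A.1, with at most $q\ell$ seeds per $\xi_j$. Given this process, the increments of $W$ are conditionally independent. They can be realized as

$$W_j-W_{j-1}=B_j(\xi_j-\xi_{j-1})+B_j'\tilde g^{(j)},$$

with $p$ new seeds $\tilde g^{(j)}$.

The sampler enters block $j$ holding the last $S$ coordinates of $Y_{j-1}$, where $Y_0=0$. It proceeds as follows.

1. At the first step, read the seeds of $\xi_{j-1}$, $\xi_j$ and $\tilde g^{(j)}$. With the buffers, these determine $Y_{j-1}$ and hence $Y_j$. Store the first $S$ coordinates of $Y_j$ and emit them in turn.
2. At step $S+1$, read the seeds of $\xi_j$, which again determines $Y_j$. Store its last $S$ coordinates. Since $q\le S$, they include all remaining outputs.

This takes at most $p+3q\ell$ reads per block, which proves (3). In all three cases a block takes $O(p^2\ell)$ arithmetic operations per model coordinate. ∎

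## B Analysis for Sec. 4

Given finite sets $R_1,\ldots,R_N$ and $Q\subseteq[N]$, call an element *shared* if it lies in $R_j$ for at least two $j\in Q$. Let $\rho(Q)$ be the number of shared elements. Let $Q_\gamma$ contain each index independently with probability $\gamma$.

**Lemma B.1.**

$$\sum_j|R_j|=\Big|\bigcup_jR_j\Big|+\int_0^1\frac{\mathbb E\rho(Q_\gamma)}{\gamma^2}\,d\gamma.$$

*Proof.* An element in exactly one set contributes 1 to each side. An element in $a\ge2$ sets is shared with probability $\Pr[V\le\gamma]$, where $V$ is the second smallest of $a$ independent uniform variables on $[0,1]$. The density of $V$ is $a(a-1)x(1-x)^{a-2}$. So this element contributes $\mathbb E[1/V]-1=a-1$ to the integral. ∎

*Proof of Theorem 3.* Put $q=p-S$, and let $R_j$ be the set of seeds read in block $j$. By Propositions 2.1 and 2.2, there is a rank-$q$ matrix $V_j\in\mathbb R^{q\times p}$ such that $Z_j=V_jW_j$ depends only on seeds in $R_j$.

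Fix $Q$. The covariance $\Sigma_Q$ of $(Z_j)_{j\in Q}$ has full rank $q|Q|$. Separating shared seeds from the others gives

$$\Sigma_Q=\Sigma^{\rm sh}+D,$$

where $\operatorname{rank}\Sigma^{\rm sh}\le\rho(Q)$ and $D$ is block diagonal.

Define a block matrix $\Lambda$ by $\Lambda_{ij}=V_i\operatorname{Cov}(W_i)V_j^\top$ for all $i,j\in Q$. It has rank at most $p$. Since $W$ has independent increments, $\Lambda$ agrees with $\Sigma_Q$ in all blocks with $i\le j$, including the diagonal ones. Therefore $\Sigma^{\rm sh}-\Lambda$ is block lower triangular, and its diagonal blocks are those of $-D$.

The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Hence $\operatorname{rank}D\le\rho(Q)+p$, and

$$q|Q|=\operatorname{rank}\Sigma_Q\le2\rho(Q)+p.$$

The first $pN$ outputs have nonsingular covariance, so $|\bigcup_jR_j|\ge pN$. If $qN\ge p$, integrate $\mathbb E\rho(Q_\gamma)\ge(qN\gamma-p)/2$ over $[p/(qN),1]$ in Lemma B.1. This gives

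$$\sum_j|R_j|\ge pN+\frac{qN}2\Big(\ln\frac{qN}p-1\Big).$$

The same inequality is immediate if $qN<p$. Since $x\ln x-x\ge-1$ for $x=q/p$, the right side is at least $\frac12qN\ln N$. Finally, $pN\ge n/2$. ∎

**Remark.** Theorem 3 also holds for linear samplers that mix model coordinates, store $Sd$ scalars and read $nTd$ scalar Gaussians. Replace $p,S,q$ by $pd,Sd,qd$ in the proof.

## C Analysis for Theorem 5

### C.1 The strategies

Put $P=11p$ and $\omega=e^{2\pi\mathrm i/P}$, and define

$$\mu_a=-\exp\Big(\frac{2\pi\mathrm i}{P}\Big(a-\frac{p-1}2\Big)\Big),\qquad \sum_{i=0}^pc_ix^i=\prod_{a=0}^{p-1}(1-\mu_ax).$$

The $\mu_a$ are closed under conjugation and have negative real parts, so $c_0,\ldots,c_p$ are positive. Set $c_i=0$ for other $i$.

Divide time into *periods* of $P$ steps. Set $\sigma_t=1$ on the first $p$ steps of each period, and $\sigma_t=\tau$ on the other $10p$ steps, which we call *quiet*. Define

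$$(C_\tau)_{ts}=c_{t-s}/\sigma_t.$$

Let $\mathcal U$ be the space of real sequences on $\mathbb Z$ satisfying $\sum_ic_iu(t-i)=0$. Each is determined by any $p$ consecutive values. Each has the form

$$u(t)=\mu_0^t\,\phi(\omega^t),\qquad \phi\in\mathbb C[x],\quad\deg\phi<p.\tag{1}$$

Shifting by $P$ multiplies all of $\mathcal U$ by the same sign $\mu_0^P=\pm1$.

Let $h_s\in\mathcal U$ equal 1 at $s$ and vanish at the preceding $p-1$ steps. Identify $\mathcal U$ with Euclidean $\mathbb R^p$ by declaring $h_1,\ldots,h_p$ orthonormal. The exact noise is $w_t=\sum_{1\le s\le t}\sigma_sz_sh_s(t)$.

In this appendix, $W_j\in\mathcal U$ denotes the sequence that agrees with $w$ on the first $p$ steps of period $j$. For the exact noise,

$$W_j=\sum_{1\le s\le(j-1)P+p}\sigma_sz_sh_s.$$

Two facts about the exact noise follow.

- **(a)** The increments $W_j-W_{j-1}$, for $j\ge2$, are independent and have a common covariance $\Gamma\succeq I$.
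- **(b)** Over the quiet steps of period $j$, $\sum_t\operatorname{Var}(w_t-W_j(t))\le K\tau^2$, where $K$ depends only on $p$.

The $W_j$ are fixed linear functions of $w$, so they are also defined for the output of a $\kappa$-approximate sampler. For that output, the variance of any linear function of $w$ is between 1 and $\kappa$ times its exact value.

Put $L=\lceil128\kappa\rceil$ and $f=4(S+1)$. For small enough $c$, the hypothesis of Theorem 5 gives $f\le p/(4L)$. In the quiet part of each period, mark the first

$$m=\lfloor5p/f\rfloor\ge4p/f$$

consecutive *windows* of $2f$ steps.

### C.2 Seeds that are seldom read

The first lemma is the folded Wronskian argument of [14].

**Lemma C.1.** *Let $F\subseteq\mathcal U$ have dimension $f$. Let $k_i$ be the dimension of its subspace vanishing on window $i$ of a given period. Then $\sum_ik_i<p$.*

*Proof.* By (1), the complex span of $F$ corresponds to an $f$-dimensional space of polynomials. Choose a basis $\phi_1,\ldots,\phi_f$ with distinct degrees $d_a<p$. The polynomial

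$$\Psi(x)=\det[\phi_a(\omega^sx)]_{0\le s<f,\ 1\le a\le f}$$

has degree at most $f(p-1)$. It is nonzero, because its leading coefficient is a nonzero multiple of the Vandermonde determinant of the distinct numbers $\omega^{d_a}$.

If $t$ is one of the first $f+1$ steps of window $i$, the matrix has corank at least $k_i$ at $x=\omega^t$. So $\Psi$ vanishes there to order at least $k_i$. These points are distinct within a period. Hence $(f+1)\sum_ik_i\le f(p-1)$. ∎

Fix a $\kappa$-approximate sampler. Let $G_j$ be the set of seeds that are read in at least $m/2$ windows of period $j$. Write $W_j=\sum_eu_eg_e$ with $u_e\in\mathcal U$, and let $\widehat W_j=\sum_{e\in G_j}u_eg_e$.

**Lemma C.2.** *There is $K_b\ge1$ depending only on $b$ such that the following holds with $\beta=K_b\kappa\tau^2$. For every complete period $j$, some subspace $\mathcal V_j\subseteq\mathcal U$ of codimension less than $f$ satisfies*

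$$\operatorname{Var}\langle v,W_j-\widehat W_j\rangle\le\beta\|v\|^2\qquad\text{for all }v\in\mathcal V_j.$$

*Proof.* On the quiet steps of period $j$, write $M_{te}=u_e(t)+\eta_{te}$. By (b), $\|\eta\|_F^2\le K\kappa\tau^2$.

Group the seeds outside $G_j$ by the set of windows in which they are read. There are at most $2^m$ groups. Within each group, change the basis of seeds orthogonally so that at most $p$ of the vectors $u_e$ are nonzero, and give the new seeds their group's read pattern. This preserves the variance in the lemma and $\|\eta\|_F$. It also preserves the conclusion of Proposition 2.1 for each window.

At most $p2^m$ nonzero vectors $u_e$ with $e\notin G_j$ remain. If they span fewer than $f$ dimensions, take $\mathcal V_j$ to be the orthogonal complement of their span.

Otherwise choose $f$ of them that span a parallelepiped of maximum volume, and let $F$ be their span. Let $\delta$ be the least distance from a chosen vector to the span of the other $f-1$, and let $H$ be the span attaining it. By maximality, every remaining vector is within $\delta$ of $H$. So $\mathcal V_j=H^\perp$ satisfies the variance bound with $p2^m\delta^2$ in place of $\beta$. It remains to bound $\delta$.

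Restricting $F$ to each of the $m$ windows gives $mf$ singular values in total. By Lemma C.1, the $p$-th smallest is positive. It is a continuous function of $F$ on a compact Grassmannian, and it is the same for every period. It is therefore at least some $\alpha>0$, which we may take to depend only on $p$ because $f\le p$.

Each chosen seed is read in fewer than $m/2$ windows. Fewer than $p\le mf/4$ of the singular values are below $\alpha$. So for some window $I$, the number of chosen seeds read in $I$ plus the number of its singular values below $\alpha$ is less than $3f/4$.

Consequently there is a space of coefficient vectors $y$, of dimension greater than $f/4>S$, supported on chosen seeds not read in $I$, on which

$$\Big\|\sum_ey_eu_e\big|_I\Big\|\ge\alpha\Big\|\sum_ey_eu_e\Big\|\ge\frac{\alpha\delta}{\sqrt f}\|y\|.$$

By Proposition 2.1, some nonzero $y$ in this space has $(My)|_I=0$. For this $y$, the left side is at most $\|\eta\|_F\|y\|$. Thus $\delta^2\le fK\kappa\tau^2/\alpha^2$. Since $f\le p$ and $m\le5p$, the lemma follows. ∎

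### C.3 Seeds that are frequently read

Let $N=\lfloor n/P\rfloor$. We may assume $N\ge1$, since otherwise the logarithm in Theorem 5 is negative for small $c$. Define $\rho$ as in App. B, using the sets $G_1,\ldots,G_N$.

**Lemma C.3.** *If $6L/N\le\gamma\le1/(1+\beta)$, then $\mathbb E\rho(Q_\gamma)\ge pN\gamma/(128L)$.*

*Proof.* Put $\theta=\lceil L/\gamma\rceil$, so that $64\beta\le\theta\le2L/\gamma$. Form $\lfloor N/(3\theta)\rfloor\ge N\gamma/(12L)$ disjoint groups, each consisting of three consecutive runs of $\theta$ periods.

Call a group *good* if its first and third runs each contain at least $L$ members of $Q_\gamma$. A binomial variable with mean at least the integer $L$ is at least $L$ with probability at least $1/2$. So each group is good with probability at least $1/4$.

Fix $Q_\gamma$. In each good group, choose sets $J^-$ and $J^+$ of $L$ sampled periods from the first and third runs. The intersection of the corresponding $2L$ spaces $\mathcal V_j$ has dimension at least $p-2Lf\ge p/2$. Choose a basis of it that is orthonormal for the inner product given by $\Gamma$. Each basis vector $v$ has $\|v\|\le1$. Define

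$$Z_v=\frac1{L\sqrt\theta}\Big(\sum_{j\in J^+}\langle v,W_j\rangle-\sum_{j\in J^-}\langle v,W_j\rangle\Big).$$

Let $\nu$ be the number of these variables over all good groups.

For the exact noise, (a) shows that the $Z_v$ are uncorrelated. Each has variance at least 1, because the $\theta$ increments of the middle run have coefficient $\theta^{-1/2}$. For the sampler, their covariance therefore dominates $I_\nu$.

Split each $Z_v$ into three parts.

1. *The terms $W_j-\widehat W_j$.* By Lemma C.2, this part has standard deviation at most $2\sqrt{\beta/\theta}\le1/4$.
2. *The unshared seeds in the terms $\widehat W_j$.* For $j\in J^\pm$, choose another $j'$ in the same set. The unshared part of $\langle v,\widehat W_j\rangle$ is an orthogonal projection of $\langle v,\widehat W_j-\widehat W_{j'}\rangle$. Its standard deviation is thus at most $\sqrt{\kappa\theta}+2\sqrt\beta\le2\sqrt{\kappa\theta}$. Unshared parts for different $j$ are independent, so together they contribute variance at most $8\kappa/L\le1/16$.
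3. *The shared seeds in the terms $\widehat W_j$.* These parts involve at most $\rho(Q_\gamma)$ seeds in total.

The matrix expressing the $Z_v$ in the seeds has $\nu$ singular values that are at least 1. By the first two bounds, it is within squared Frobenius distance $\nu/4$ of a matrix of rank at most $\rho(Q_\gamma)$. The Eckart–Young theorem gives $\rho(Q_\gamma)\ge3\nu/4$. Taking expectations,

$$\mathbb E\rho(Q_\gamma)\ge\frac34\cdot\frac p2\cdot\frac14\cdot\frac{N\gamma}{12L}=\frac{pN\gamma}{128L}.\qquad∎$$

*Proof of Theorem 5.* Each seed in $G_j$ is read at least $m/2\ge p/(2(S+1))$ times in period $j$. Lemmas B.1 and C.3 give

$$nT\ge\frac p{2(S+1)}\sum_j|G_j|\ge\frac p{2(S+1)}\cdot\frac{pN}{128L}\ln\frac N{6L(1+\beta)}.$$

This is trivial when the logarithm is negative. Now use $pN\ge n/22$, $b/2\le p\le b$, $L\le129\kappa$ and $1+\beta\le\kappa(1+K_b\tau^2)$. ∎

## D Parameter Counting: Theorems 4 and 6

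**Lemma D.1.** *Fix a schedule of $m$ reads on an interval of $\nu\ge S$ steps. The outputs in the interval are linear in its initial buffers and the seeds read. Their coefficients are fixed polynomials of degree at most $\nu$ in at most $(2S+1)(2\nu+m)$ real parameters.*

*Proof.* Cut the interval into $\lceil\nu/(S+1)\rceil$ runs of at most $S+1$ steps. A run with $m_i$ reads maps at most $S+m_i$ inputs linearly to at most $2S+1$ outputs and final buffers. Take the entries of these maps as the parameters, and note that $S\lceil\nu/(S+1)\rceil\le2\nu$. ∎

*Proof of Theorem 4.* Up to relabeling seeds, finitely many schedules have $T<p/(4S+2)-2$. By Lemma D.1, their covariances form a semialgebraic set of dimension less than $pn/2$. Matrix inversion preserves dimension. The positive definite $b$-banded matrices with unit diagonal form an open subset of an affine space of dimension $p(n-b/2)\ge pn/2$. Those with such a sampler therefore have measure zero. ∎

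For Theorem 6 we use two published facts.

- **Sign patterns** [16]. Any $J$ real polynomials of degree at most $\Delta\ge1$ in $D$ variables realize at most $(50J\Delta)^D$ sign vectors in $\{-,0,+\}^J$.
- **Hanson–Wright** [17]. There is an absolute $c_0>0$ such that, for every square matrix $Q$ and a vector $x$ of independent uniform signs,
$$\Pr\big[|x^\top Qx-\operatorname{tr}Q|>t\big]\le2\exp\big(-c_0\min\{t^2/\|Q\|_F^2,\ t/\|Q\|_{\rm op}\}\big).$$

*Proof of Theorem 6.* Write $n=kb$. Let $E\in\{\pm1\}^{r\times b}$ be uniformly random and put $\Omega=E^\top E$. Choose a lower-triangular $A$ with $A^\top A=I_k\otimes\Omega$. Then $\mathcal L(I)=k^2rb$.

**The banded strategy.** The matrix $X=I_k\otimes\frac12(I+\Omega/r)$ is positive definite, $b$-banded and has unit diagonal. Factoring its blocks gives a $b$-banded strategy with $C^\top C=X$ and squared sensitivity $k$. Each of the at most $r$ nonzero eigenvalues $x$ of $\Omega$ contributes $2x/(1+x/r)\le2r$ per block to $\operatorname{tr}(AX^{-1}A^\top)$. So the error is at most $2k^2r^2$, which proves (1) for every $E$.

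**Choosing the workload.** We may assume $cr/\ln b\ge1$, since otherwise (2) is vacuous. Call a positive definite matrix $\Sigma_0\in\mathbb R^{b\times b}$ *cheap* if $\operatorname{tr}\Sigma_0^{-1}\le4b$ and it is the covariance of $b$ consecutive outputs of a sampler that has $S\le b$ buffers and makes $m$ reads in those steps, with

$$(S+1)(b+m)\le5crb/\ln b.\tag{2}$$

For cheap $\Sigma_0$, put $B=(I+\Sigma_0^{-1})^{-1}$. Then $0\preceq B\preceq I$ and $B\preceq\Sigma_0$. By Cauchy–Schwarz, $\operatorname{tr}B\ge b/5$.

Sort these matrices $B$ into classes by comparing each entry with every multiple of $1/(20b)$ in $[-1,1]$. We claim that there are at most $\exp(O(crb))$ classes.

Fix $S$ and a schedule. The initial buffers are combinations of the at most $m$ seeds read and at most $S$ further independent Gaussians. This takes $S(m+S)$ parameters. With Lemma D.1 and (2), the entries of $\Sigma_0$ are polynomials of degree $O(b)$ in $O(crb/\ln b)$ parameters.

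Since $B=I-(I+\Sigma_0)^{-1}$ and $\det(I+\Sigma_0)>0$, its class is determined by the signs of $O(b^3)$ polynomials of degree $O(b^2)$. The sign-pattern bound gives $\exp(O(crb))$ classes for this schedule. There are at most $(bm)^m$ schedules with $m$ reads, up to relabeling. By (2), summing over all $S$, $m$ and schedules multiplies the count by $\exp(O(crb))$. This proves the claim.

Choose one representative $B'$ from each class. Applying Hanson–Wright to $I_r\otimes B'$ gives

$$\Pr[\operatorname{tr}(\Omega B')<rb/10]\le2e^{-c_0rb/100}.$$

For small enough $c$, a union bound yields an $E$ for which this event fails for every representative. Entries of $\Omega$ are at most $r$ in absolute value, and entries of matrices in the same class differ by at most $1/(20b)$. So every cheap $\Sigma_0$ satisfies

$$\operatorname{tr}(\Omega\Sigma_0)\ge\operatorname{tr}(\Omega B)\ge rb/20.\tag{3}$$

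**The lower bound.** Take a sampler as in part (2) of the theorem, and scale its covariance so that $\operatorname{tr}\Sigma'^{-1}=n$. Choose a uniformly random residue class modulo $b$, and let $u$ have independent signs on that class. Then $\mathbb E[u^\top\Sigma'^{-1}u]=k$, so $\operatorname{sens}^2(\Sigma')\ge k$.

Let $\Sigma'_j$ be the $j$-th diagonal $b\times b$ block of $\Sigma'$. By the Schur complement formula, $(\Sigma'_j)^{-1}\preceq(\Sigma'^{-1})_{jj}$. By Markov's inequality, at least $k/2$ blocks have both $\operatorname{tr}((\Sigma'_j)^{-1})\le4b$ and at most $4bT$ reads. Since $T\ge1$, these blocks are cheap. Now (3) gives

$$\mathcal L(\Sigma')\ge k\cdot\frac k2\cdot\frac{rb}{20}=\frac{\mathcal L(I)}{40}.\qquad∎$$

## E Proof of Theorem 1

Put $\lambda=\ln(2n/b)$. In Theorem 2 we have $\ell=O(\lambda)$. The upper bound follows from part (2) when $S<p/2$, and from part (3) otherwise.

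For the lower bound, note that $\lfloor n/p\rfloor\ge n/(2b)$. Theorem 3 and $T\ge1$ then show that every exact sampler for every proper strategy satisfies

$$1+\frac{p-S}p\lambda\le1+4T+\ln4\le7T.$$

This is the required bound whenever $S+1$ is at least a fixed fraction of $b$. In particular, it proves the last sentence of Theorem 1.

It remains to treat $S+1\le cb$, with $c$ from Theorem 5. Let $T^*$ be the worst-case optimal time. Almost every strategy in Theorem 4 is proper, because $(C^\top C)_{t,t-p}=C_{tt}C_{t,t-p}$. Together with $T^*\ge1$, that theorem gives

$$\frac b{S+1}=O(T^*).$$

Theorem 5, with $\kappa=1$ and $\tau=K_b^{-1/2}$, gives

$$\frac b{S+1}\Big(\lambda-\ln\frac4c\Big)\le\frac{T^*}c.$$

Combining the two bounds yields $1+b\lambda/(S+1)=O(T^*)$. ∎
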